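\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CAS}{\textsf{CAS}}
\newcommand{\FAS}{\textsf{FAS}}
\newcommand{\FAI}{\textsf{FAI}}
\newcommand{\FAA}{\textsf{FAA}}
\newcommand{\NCS}{\texttt{NCS}}
\newcommand{\CS}{\texttt{CS}}
\newcommand{\Recover}{\texttt{Recover}}
\newcommand{\Enter}{\texttt{Enter}}
\newcommand{\Exit}{\texttt{Exit}}
\newcommand{\Acq}{\textsc{Acquire}}
\newcommand{\Rel}{\textsc{Release}}
\newcommand{\Wait}{\textsc{Wait}}
\newcommand{\Set}{\textsc{Set}}
\newcommand{\Lost}{\textsc{Lost}}
\newcommand{\RA}{\textsc{RA-Lock}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
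\newcommand{\vr}[1]{\mathit{#1}}

\title{Randomized Recoverable Mutual Exclusion Against an Adaptive Adversary: Tight Bounds in Failure Rate and Word Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recoverable lock must keep working when processes crash, lose their private state and restart. Its cost is measured in remote memory references (RMRs). The known lower bounds that separate such locks from ordinary ones concern the most expensive passage of a deterministic algorithm. They leave open how much of this cost remains when failures are rare, or when processes may flip coins. We answer these questions for independent process failures and a strong adaptive adversary, in both the cache-coherent and the distributed shared memory model.

First, suppose that $n$ processes use read, write, compare-and-swap and fetch-and-store instructions, and that at most a fraction $\rho$ of all passages end in a failure. The optimal amortized cost of a passage is then
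\[
\Theta\Bigl(1+\frac{\log n}{\log\log n+\log(1/\rho)}\Bigr)
\]
RMRs. The lower bound holds for randomized algorithms. The upper bound is attained for all $\rho$ by a single deterministic algorithm, which uses unbounded memory.

Second, suppose that processes may apply arbitrary instructions to single words of $w$ bits. For every randomized algorithm, the adversary can force a specified passage of a specified process to incur $\Omega(\log n/\log(w\log n))$ RMRs in expectation. For $w\ge\log n$, this matches the deterministic algorithm of Katzan and Morrison.
\end{abstract}

\section{Introduction}

A lock lets concurrent processes take turns at a shared resource. Classical locks rely on every process finishing what it has begun, so one crash can leave all other processes waiting forever. Non-volatile memory offers a remedy, because a restarted process can inspect the shared variables and continue. It cannot, however, retrieve what was in its registers, and these may have held the response to its last instruction. Golab and Ramaraju~\cite{GR} formalized locking under these conditions as the \emph{recoverable mutual exclusion (RME)} problem.

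The usual cost measure is the number of \emph{remote memory references (RMRs)} in a passage through the lock, in the \emph{cache-coherent (CC)} or the \emph{distributed shared memory (DSM)} model. Without failures, fetch-and-store (\FAS) and compare-and-swap (\CAS) instructions give a lock with $O(1)$ RMRs per passage~\cite{MCS}. With failures, the optimal deterministic worst case for $n$ processes is $\Theta(\log n/\log\log n)$~\cite{JJJ,CW21}. No other single-word instructions improve on this when words have $O(\log n)$ bits~\cite{CGW}.

Dhoked and Mittal~\cite{DM} showed that a lock need not pay this price all the time. They use a queue lock, which is correct unless a failure has occurred recently, as a filter in front of slower locks. A request affected by $f$ recent failures then incurs $O(\min\{\sqrt{f+1},\log n/\log\log n\})$ RMRs per passage. One failure can be recent for arbitrarily many requests, however, so this guarantee does not determine the overall cost of failures. If one passage in a thousand fails, what must the average passage pay? Moreover, the lower bounds in~\cite{CW21,CGW} remove processes from a history after learning what other processes will do later. An adversary cannot do so if later steps depend on coin flips. Can a randomized lock avoid these bounds?

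\begin{table}[t]
\centering\small
\caption{RMR bounds for RME under independent failures. Randomized bounds are against a strong adaptive adversary. Reads and writes are always available.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|l|}\hline
\textbf{Source} & \textbf{Instructions} & \textbf{Algorithms} & \textbf{Measure} & \textbf{Bound}\\ \hline\hline
\cite{JJJ} & \FAS & deterministic & passage & $O(\log n/\log\log n)$\\
\cite{KM} & \CAS, $w$-bit \FAA & deterministic & passage & $O(1+\log_w n)$\\
\cite{CW20} & \CAS, \FAI & deterministic & amortized & $O(1)$\\
\cite{CW21} & \CAS, \FAS, \FAI & deterministic & passage & $\Omega(\log n/\log\log n)$\\
\cite{CGW} & any, on $w$ bits & deterministic & passage & $\Omega(\log n/\log(w\log n))$\\
\cite{GW} & \CAS & randomized & passage & $\Omega(\log n/\log\log n)$\\ \hline\hline
this work & \CAS, \FAS & randomized & amortized, rate $\rho$ & $\Omega(\Phi(n,\rho))$\\
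this work & \CAS, \FAS & deterministic & amortized, rate $\rho$ & $O(\Phi(n,\rho))$\\
this work & any, on $w$ bits & randomized & passage & $\Omega(\log n/\log(w\log n))$\\ \hline
\end{tabular}
\end{table}

\subsection{Our Contributions}

All our results hold in both the CC and the DSM model (see Table~\ref{tab}). The lower bounds assume that processes can fail individually, and that the adversary sees all past coin flips but no future ones. They apply to every algorithm that satisfies mutual exclusion and deadlock freedom, however many variables it uses.

Our first result determines the average cost of a passage as a function of the fraction $\rho\in(0,1]$ of passages that fail. With logarithms to base two, let
\[
\Phi(n,\rho)=1+\frac{\log n}{\log\log n+\log(1/\rho)}.
\]
With read, write, \CAS{} and \FAS{} instructions, the optimal amortized RMR complexity is $\Theta(\Phi(n,\rho))$, with or without randomization (Theorem~\ref{thm:tight}). Thus a failure rate of $1/\mathrm{polylog}\,n$ already makes the average passage as expensive as the worst one. Constant average cost is possible exactly when $\rho\le n^{-\Omega(1)}$. The matching algorithm is deterministic and does not know $\rho$. It never reclaims memory, and a single passage may cost $O(\log n)$ RMRs.

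The restriction on instructions is necessary, since fetch-and-increment (\FAI) permits constant amortized cost~\cite{CW20}. One might hope to turn that guarantee into constant expected cost for every passage by randomizing. Our second result rules this out. With arbitrary instructions on single $w$-bit words, the expected cost of a passage can be forced to be $\Omega(\log n/\log(w\log n))$. With \CAS, \FAS{} and \FAI{} on unbounded words, it can be forced to be $\Omega(\log n/\log\log n)$ (Corollary~\ref{cor:word}). To our knowledge, these are the first lower bounds for randomized RME that allow instructions other than reads, writes and comparisons.

Both lower bounds rest on one idea. Our adversary never removes a process from the history. It makes independent random choices for each process, and arranges that the history with a process $q$ agrees with the history without $q$ until $q$ is noticed. In the analysis we fix the history without $q$, which tells us where all other processes will look. We then ask how likely $q$ is to be there.

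\subsection{Organization of the Text}

Section~\ref{sec:model} defines the model. Section~\ref{sec:frame} develops the framework shared by the two lower bounds, which are proved in Sections~\ref{sec:rate} and~\ref{sec:word}. Section~\ref{sec:lock} presents the matching lock. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:concl} concludes.

\section{System Model and Problem Formulation}\label{sec:model}

We use the model of~\cite{GR,DM}, extended with random choices.

\subsection{System model}

There are $n\ge4$ asynchronous processes, which communicate through shared variables. A \emph{step} is a local computation, an instruction applied to one shared variable, or a crash. A \emph{history} is a sequence of steps. Each process has an infinite \emph{tape} of independent random values from a countable set, and a local computation may consume the next value. The \emph{state} of a process consists of its private variables and its position on the tape.

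A \emph{strong adaptive adversary}, which may be randomized, decides which process moves next and whether it crashes. It sees the history so far, including the values consumed. It therefore knows the next instruction of every process, but not the rest of the tapes.

\subsection{Failure model}

A \emph{failure} is the crash of one process. It resets the private variables of that process to their initial values. Shared variables, other processes and tape positions are not affected.

\subsection{Process execution model}

A process cycles through the segments \NCS{} (non-critical section), \Recover, \Enter, \CS{} (critical section) and \Exit, and restarts in \NCS{} after a failure. Moving between segments is a local computation. In the lower bounds, \NCS{} and \CS{} contain no instructions.

A \emph{passage} begins when a process starts \Recover, and ends when it completes \Exit{} or fails. A \emph{super-passage}, or \emph{request}, is a maximal sequence of consecutive passages of a process in which all but the last end in a failure. It is complete once a passage ends without a failure.

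\subsection{Problem definition}

In the lower bounds, an \emph{RME algorithm} is any algorithm with the following two properties.
\begin{description}
\item[Mutual Exclusion (ME)] In no history are two processes in \CS{} at the same time.
\item[Deadlock Freedom (DF)] Take a finite history and a set of processes that includes all those with a super-passage in progress. Schedule this set round-robin without failures, and let each process halt when it next completes a super-passage. Then, with probability one, they all halt.
\end{description}
Our lock also has the further properties considered in~\cite{DM}. \emph{Starvation freedom (SF)} says that every request reaches \CS, provided that processes with a request in progress keep taking steps, critical sections are finite, and each request suffers finitely many failures. \emph{Bounded critical section reentry (BCSR)} says that a process that fails in \CS{} returns to it within a bounded number of its own steps, unless it fails again. \emph{Bounded exit (BE)} and \emph{bounded recovery (BR)} say that \Exit{} and \Recover{} take a bounded number of steps.

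\subsection{Performance measures}

In the DSM model, each variable is \emph{local} to at most one process, and every access by any other process is an RMR. In the CC model, no variable is local. As in~\cite{JJJ,KM,CW21}, every instruction other than a read is an RMR and invalidates the cached copies of its variable. A read is an RMR if the process has no valid copy, and it creates one. Caches are initially empty. Our results hold whether or not a failure empties a cache.

For a finite history, $N$, $F$ and $K$ denote the numbers of passages, failures and RMRs.

\begin{definition}[passage complexity]
The \emph{expected passage complexity} of an algorithm is the supremum, over all adversaries, processes $p$ and integers $j$, of the expected number of RMRs in the $j$-th passage of $p$. A passage that does not occur counts as zero.
\end{definition}

\begin{definition}[amortized complexity]
The \emph{amortized complexity at failure rate $\rho$} is the supremum of $\E[K]/\E[N]$ over all adversaries with $0<\E[N]<\infty$ whose histories end with $F\le\rho N$.
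\end{definition}

\begin{proposition}\label{prop:trivial}
Both measures are at least $1/2$ for every RME algorithm.
\end{proposition}
\begin{proof}
Let two processes perform one passage each, one after the other. If there is no RMR, then neither changes a variable that the other accesses. The second could then enter \CS{} while the first is paused there.
\end{proof}

\subsection{Synchronization primitives}

$\FAS(X,y)$ stores $y$ in $X$. $\CAS(X,x,y)$ stores $y$ in $X$ if $X$ has the \emph{expected value} $x$. \FAI{} adds one to a variable, and fetch-and-add (\FAA) adds a given integer. Each returns the old value. We regard a write as a \FAS{} whose response is ignored.

Sections~\ref{sec:rate} and~\ref{sec:lock} use only read, write, \CAS{} and \FAS. In Section~\ref{sec:rate}, an \emph{update} is a \FAS, or a \CAS{} that changes the value of its variable. Section~\ref{sec:word} allows any instruction whose response and new value are determined by its arguments and the old value of one variable. There, every instruction other than a read is an \emph{update}.

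\section{A Framework for Hiding Processes}\label{sec:frame}

There are countably many finite histories. Hence, for almost every choice of tapes, all the round-robin schedules mentioned in DF terminate. We consider only such tapes. Our adversaries never inspect the unused part of a tape.

\subsection{Building blocks}

A \emph{run} extends a history in which no super-passage is in progress. During a run, the adversary \emph{admits} some processes, each of which performs one super-passage and is then \emph{finished}. An admitted process is \emph{hidden} until the adversary \emph{exposes} it, and it remains exposed for the rest of the run.

\begin{itemize}
\item \emph{Marks.} On admission, a process marks every variable local to it. A hidden process also marks every variable that it updates, except during the sweeps defined below. Its marks disappear when it is exposed.
\item \emph{Discoveries.} Suppose that, outside a sweep, the adversary is about to let $p$ take a step or to stop $p$, and that this step is an instruction on $X$. Then $p$ \emph{touches} $X$. If $X$ bears the mark of another process $q$, then $p$ \emph{discovers} $q$, and both are exposed before the step is taken.
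\item \emph{Rolling forward.} Whenever there are exposed unfinished processes and no sweep is under way, the adversary suspends everything else. It schedules these processes round-robin, in order of identifier and without failures, until all have finished. Processes exposed in the meantime join them.
\end{itemize}

\subsection{The execution flow}

Fix an integer $u\ge5$, and let $m=u^2$. A \emph{stage} is performed on a set of processes. Each variable has a \emph{list}, which is empty when the stage begins. (In Section~\ref{sec:rate} it has two, one for \FAS{} and one for \CAS{} instructions.) In order of identifier, each process $p$ of the set that is still hidden takes a \emph{turn}. The turn ends at once if $p$ discovers another process. Otherwise it proceeds as follows.
\begin{enumerate}
\item If $p$ was left over in its previous stage, it executes its pending instruction.
\item It runs until it is in \CS, or until its next step is an update of a variable not local to it. In the first case the turn ends. In the second, $p$ \emph{stops} at that variable and joins its list.
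\item Having joined, $p$ becomes a \emph{volunteer} with probability $1/u$. If so, the list is \emph{swept} and emptied. If not, and the list now has $m$ members, the list \emph{overflows}: all its members are exposed and it is emptied.
\end{enumerate}
Members of a list that have been exposed still count towards its length. A hidden process that is on a list at the end of the stage is \emph{left over}. A hidden process in \CS{} takes no steps.

Consider a sweep on a variable $X$. Let $G$ be the set of hidden members of the list, $z\in G$ the volunteer, and $y$ the value of $X$. Since $z$ has just touched $X$ without being exposed, $X$ bears no mark of any other process. We use three kinds of sweep.

\begin{description}
\item[Swap sweep.] All pending instructions are \FAS, and each member of $G\setminus\{z\}$ has a \emph{key}. These members execute their instructions in order of key, with ties broken by identifier. They form a \emph{chain}. Then $z$ executes its instruction, crashes and is exposed. Members of the chain that share a key are also exposed. Whenever a member of the chain is exposed, now or later, so are all members before it.

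\item[Compare sweep.] All pending instructions are \CAS, and that of $z$ changes $y$. The members whose expected value differs from $y$ execute their instructions, then $z$ does, and then the rest do. Only the instruction of $z$ succeeds, and $z$ is exposed.

\item[General sweep.] Some members of $G\setminus\{z\}$ are designated \emph{survivors}. Let $D$ be the rest of $G$. Each member of $D$ has a fair random bit, and $A$ is the set of those whose bit is one. For $B\subseteq G$, let $y(B)$ be the value obtained from $y$ by applying the instructions of $B$ in order of identifier. If there is exactly one survivor, and some $B$ containing it has $y(B)=y(A)$, then the instructions of the lexicographically first such $B$ are executed. Otherwise those of $A$ are executed and all survivors are exposed. In both cases, all members of $D$ then crash and are exposed.
\end{description}

Our adversaries follow a fixed sequence of admissions, stages and \emph{dismissals}. A dismissal exposes a set of hidden processes. Both adversaries satisfy two conditions.
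\begin{enumerate}[label=(A\arabic*)]
\item Every random choice belongs to one process, and different processes have independent choices, drawn before the run. The choices of $p$ alone determine the admissions, stages and dismissals that apply to $p$. They also determine, for each stage, its key and its bit, and whether it volunteers or is a survivor.
\item When a process takes a turn, all processes before it in any chain have been exposed.
\end{enumerate}

\subsection{Correctness proof}

We first show that hidden processes cannot make others wait.

\begin{lemma}\label{lem:witness}
Consider a moment of a run outside a sweep. Let $S$ contain all exposed processes and, with each member of a chain, all members before it. Then the history preceding the run has an extension, by steps of $S$ only, with the following property. Every process in $S$ has the same state as in the run, and has finished if and only if it has finished in the run. Every variable not marked by a process outside $S$ has the same value as in the run.
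\end{lemma}
\begin{proof}
We go through the run from its beginning and maintain the property. Processes outside $S$ are not exposed up to the given moment, so their marks persist. Outside sweeps, we keep the steps of $S$ and drop all others. A kept instruction is applied to a variable that bears no mark of another process, so it has the same effect and response. A dropped update is applied to a variable that is marked from then on.

A sweep begins with the same value of $X$ in both histories. In a swap sweep, the members of $S$ form a prefix of the chain, so they receive the same responses. The volunteer may receive a different response, but it crashes at once, and it leaves the same value in $X$. In a compare sweep, the dropped instructions have no effect. In a general sweep, only a sole survivor can lie outside $S$. If it does, we execute $A$ in place of $B$. This leaves the same value in $X$, and the crashes leave the members of $D$ in the same states.
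\end{proof}

\begin{lemma}
Every run is finite.
\end{lemma}
\begin{proof}
While rolling forward, the set $S$ of exposed processes grows finitely often. After its last change, its members touch no marked variable. They thus behave as they would after the history of Lemma~\ref{lem:witness}, and they finish by DF. For a turn of $p$, let $S$ consist of $p$ and the exposed processes, which (A2) permits. The latter have all finished. By the same argument, $p$ reaches \CS{} unless it stops or discovers a process first.
\end{proof}

The \emph{run without $q$} has the same tapes and random choices, except that $q$ is never admitted.

\begin{lemma}[omission]\label{lem:omit}
Until $q$ is exposed, the run and the run without $q$ have the same turns, touches, stops, sweeps and exposures of the other processes, in the same order. If $q$ is discovered, the touch that discovers it also occurs at that point of the run without $q$.
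\end{lemma}
\begin{proof}
We maintain three facts until $q$ is exposed.
\begin{enumerate}[label=(\alph*),nosep]
\item Variables not marked by $q$ have the same values in both runs.
\item Lists, chains and marks agree, apart from the entries and marks of $q$.
\item Every other process has the same state in both runs, unless it follows $q$ in a chain.
\end{enumerate}
A process that follows $q$ in a chain takes no further step before $q$ is exposed. It gets no turn by (A2), and exposing it would expose $q$. Hence the next process to be considered, if it is not $q$, has the same next step in both runs. If it touches a variable marked by $q$, it discovers $q$ and we are done. Otherwise, (a)--(c) show that it is treated identically in both runs. Steps of $q$ outside sweeps change only variables marked by $q$.

If $q$ discovers a process or volunteers, or if its list overflows, then $q$ is exposed. If its list does not overflow, neither does the shorter list in the run without $q$.

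It remains to consider a sweep that contains $q$ and leaves it hidden. In a swap sweep, $q$ shares its key with no one. It affects only the response of the next process, which either follows it in the chain or crashes. In a compare sweep, it affects nothing. In a general sweep, it is the only survivor. Both runs then have the same $D$ and $A$, leave $y(A)$ in the variable, and crash all of $D$.
\end{proof}

\begin{proposition}\label{prop:stage}
In a stage on $s$ hidden processes, the expected number of volunteers is at most $s/u$. So is the expected number of processes exposed by overflows.
\end{proposition}
\begin{proof}
The first claim is immediate. At most $s$ lists are started. Each overflows only if its first $m$ members all decline to volunteer, and $m(1-1/u)^m\le u^2e^{-u}\le1/u$.
\end{proof}

\section{A Lower Bound at Every Failure Rate}\label{sec:rate}

In this section, the algorithm uses only read, write, \CAS{} and \FAS{} instructions. Variables may have arbitrary domains.

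\subsection{The adversary}

The adversary splits the processes at random into groups, serves the groups one at a time, and recurses within each group. If many processes wish to update the same variable, a sweep charges each of them an RMR at the price of at most one failure. If few do, each postpones its update until its own subgroup is served. That subgroup is unlikely to look at the variable.

Fix $\rho\in(0,1]$ and integers $r,T\ge1$. Let
\[
u=\lceil32r/\rho\rceil,\qquad h=u^6,\qquad L=u^9,
\]
and assume that $n\ge4L^r$. The history consists of $T$ consecutive runs with independent choices.

In each run, every process draws $r+1$ independent uniform \emph{digits} from $\{1,\dots,L\}$. Its first $i$ digits name a node of depth $i$ in the complete $L$-ary tree of height $r$. The process is a \emph{member} of that node. The adversary traverses the nodes other than the root in preorder. At a node $v$ of depth $i$ it does the following.
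\begin{enumerate}[nosep]
\item If $i=1$, it admits the members of $v$.
\item It performs a stage on the members of $v$, with swap and compare sweeps. The key of a process is its digit number $i+1$.
\item If $i=r$, it dismisses the members of $v$.
\end{enumerate}
The \emph{period} of a node is the part of the run spent in its subtree. Condition (A1) clearly holds. Condition (A2) holds because the processes before a hidden member of a chain have smaller keys, so they belong to subtrees that are traversed earlier.

A process that takes a turn or is rolled forward during a period finishes within that period. Also, a process crashes only just after an instruction, so each touch is followed by the corresponding access. This gives the following.

\begin{proposition}\label{prop:period}
A process that touches $X$ in the period of a node accesses $X$ and finishes within that period.
\end{proposition}

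\subsection{Complexity analysis}

Suppose that $q$ is discovered through its mark on $X$. If $X$ is local to $q$, let $v$ be the root and let the \emph{site} be the set of all variables local to $q$. Otherwise, $q$ was left over at $X$ in the stage of some node $v$, and marked $X$ in the stage of a child of $v$. If this happened more than once, take the first time. In this case let the site be $\{X\}$. In both cases, the discovery occurs in the period of the child $c$ of $v$ that contains $q$.

By Lemma~\ref{lem:omit}, the site is also touched in the period of $c$ in the run without $q$. List the children of $v$ in whose periods the site is touched in that run. The discovery is \emph{early} if $c$ is among the first $h$ of them, and \emph{late} otherwise.

\begin{lemma}\label{lem:early}
The expected number of early discoveries is at most $nTrh/L$.
\end{lemma}
\begin{proof}
Fix a run, a process $q$, and the depth $i\in\{0,\dots,r-1\}$ of $v$. Condition on the tapes, on the earlier runs, and on all choices in this run except the digits of $q$ after the $i$-th. This determines $v$ and the run without $q$. It also determines the site, because $q$ stops in the stage of $v$ before its next digit is used. An early discovery therefore requires that digit to take one of at most $h$ fixed values.
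\end{proof}

Late discoveries are possible, but the algorithm must pay for them.

\begin{lemma}\label{lem:late}
The number of late discoveries is at most $2mrK/(h-1)$.
\end{lemma}
\begin{proof}
Fix the depth $i$ of $v$. Before a late discovery of $q$, the site is touched in the periods of $h$ children of $v$ that precede $c$. These touches also occur in the actual run, by Lemma~\ref{lem:omit}. By Proposition~\ref{prop:period}, there are $h$ distinct processes that accessed the site in these periods and finished before the period of $c$.

If $i=0$, we are in the DSM model, and these accesses are RMRs on variables local to $q$. Each such RMR determines $q$ and the run. There are thus at most $K/h$ late discoveries with $i=0$.

Let $i\ge1$. At most $2m$ processes are left over at $X$ in the stage of $v$. It suffices to show that at most $K/(h-1)$ triples (run, $v$, $X$) have a late discovery. For each such triple, choose one late discovery. The variable $X$ is not local to at least $h-1$ of the $h$ processes. For each of these processes $p$, charge the last RMR that $p$ incurred on $X$ in this or an earlier run. There is one, since the first access of $p$ to $X$ is an RMR.

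No RMR is charged twice. Within a run, $p$ touches variables in the period of at most one node of depth $i+1$, so $p$ and $X$ determine the triple. Furthermore, $q$ updates $X$ after $p$ has finished. The first access of $p$ to $X$ in a later run is therefore a new RMR.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $\rho\in(0,1]$, $r,T\ge1$ and $n\ge4\lceil32r/\rho\rceil^{9r}$. For every randomized RME algorithm that uses only read, write, \CAS{} and \FAS, there is a strong adaptive adversary whose histories consist of $nT$ complete super-passages and contain at most $\rho nT$ failures. With probability at least $1/2$, they contain at least $rnT/4$ RMRs.
\end{theorem}
\begin{proof}
Consider a process that is hidden at the end of the stage of its leaf and is not in \CS. It has stopped at $r$ different instructions, each of which is an RMR when executed. By ME, each leaf has at most one hidden member in \CS. Let $Z$ be the number of exposures, over all runs, that are not dismissals. Then
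\begin{equation}\label{eq:count}
K\ge r(nT-TL^r-Z)\ge r(3nT/4-Z).
\end{equation}

By (A2), a process has hidden predecessors in at most one chain, and these have none in any other chain. Volunteers, members of overflowing lists and hidden discoverers have no hidden predecessors at all. A chain has fewer than $m$ members. Hence a discovery exposes at most $m$ processes, and so do the tied keys of a sweep.

Let $Z_0$ be the sum of four terms: the number of volunteers, the number of processes exposed by overflows, $m$ times the number of sweeps with a tie, and $m$ times the number of early discoveries. Each term has expectation at most $rnT/u$. For the first two, this is Proposition~\ref{prop:stage}. For the third, the keys in a sweep have not been used before, so a tie has conditional probability at most $m^2/L\le1/m$, and every sweep has its own volunteer. For the fourth, use Lemma~\ref{lem:early} and $mh/L=1/u$.

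Thus $\E[Z_0]\le\rho nT/8$, and $Z_0\le\rho nT/4$ with probability at least $1/2$. Assume that this event occurs. Only volunteers crash, so there are at most $\rho nT/4$ failures. Lemma~\ref{lem:late} gives $Z\le nT/4+2m^2rK/(h-1)$. Since $2m^2r^2\le h-1$, inequality~\eqref{eq:count} yields $K\ge rnT/2-K$, as required.

Finally, if the adversary is about to exceed $\rho nT$ failures, let it complete all remaining super-passages without failures instead. This change does not affect the event above.
\end{proof}

\begin{corollary}\label{cor:rate}
Every randomized RME algorithm that uses only read, write, \CAS{} and \FAS{} has amortized complexity $\Omega(\Phi(n,\rho))$ at failure rate $\rho$.
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:rate} we have $nT\le N\le2nT$, so $F\le\rho N$ and $\E[K]/\E[N]\ge r/16$. Take the largest admissible $r$, or $r=0$ if there is none. Then $r\le\log n$, and the maximality of $r$ gives $r+1=\Omega(\Phi(n,\rho))$. Proposition~\ref{prop:trivial} covers the case $r=0$.
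\end{proof}

Since $T$ is arbitrary, the cost in Theorem~\ref{thm:rate} is not a one-time cost of initialization.

\section{A Lower Bound for Arbitrary Instructions}\label{sec:word}

We now allow arbitrary instructions on variables of $w$ bits. An update can no longer be hidden by overwriting it. It can be hidden in a crowd, because $w$ bits say little about which members of a large group have acted. The rest of the crowd must crash, so the adversary concentrates on one process.

\subsection{The adversary}

Fix an integer $r\ge2$. Let
\[
u=40wr,\qquad L=u^5,\qquad n_i=n/L^i,
\]
and assume that $n\ge L^{r+2}$. Each process draws a \emph{level} in $\{0,\dots,r+1\}$, which is at least $i$ with probability $L^{-i}$. The adversary admits the set $P$ of processes of positive level and performs $r$ \emph{rounds}. Round $i$ begins with a stage on all hidden processes. This stage uses general sweeps, whose survivors are the non-volunteers of level greater than $i$. The round ends with the dismissal of the processes of level $i$. After round $r$, all remaining processes are dismissed. Each process makes at most one request and fails at most once.

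Denote this run by $\R$. Let $\R_p$ be the run obtained by changing the level of $p$ to $r+1$, and define $\R_{p,p'}$ likewise. The \emph{target} $q$ is an independent, uniformly random process. We study its first passage in $\R_q$. If $q\notin P$, then omitting $q$ from $\R_q$ gives $\R$.

For a contradiction, assume the following about all adversaries under which each process makes at most one request and fails at most once.
\begin{equation}\label{eq:hyp}
\text{Every passage of every process has expected cost less than } r/10. \tag{H}
\end{equation}
In particular, $q$ incurs $r$ or more RMRs in its first passage with probability at most $1/10$.

\subsection{Complexity analysis}

A hidden process is \emph{tested} in round $i$ when its level is first compared with $i$, either in its sweep or at the end of the round. The run $\R_p$ is independent of the level of $p$. If that level is at least $i$, then $\R$ and $\R_p$ coincide until $p$ is tested in round $i$. They coincide entirely if $p$ is exposed before then. If the level is less than $i$, then $p$ is not hidden in round $i$ of $\R$. Summing over $p$ gives the following.

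\begin{proposition}\label{prop:avg}
Let $f(p)\ge0$ be a quantity that vanishes unless $p$ is hidden at the start of round $i$, and that is determined before $p$ is tested in that round or by the time it is otherwise exposed. Then
\[
\E\bigl[f(q)\text{ in }\R_q\bigr]=\frac1{n_i}\,\E\Bigl[\sum_p f(p)\text{ in }\R\Bigr].
\]
\end{proposition}

\begin{lemma}\label{lem:sweep}
The probability that $q$ is exposed in round $i$ of $\R_q$ as a volunteer, by an overflow or by a sweep is at most $(2w+5)/u$.
\end{lemma}
\begin{proof}
The expected number of hidden processes in round $i$ of $\R$ is at most $n_i$. By Propositions~\ref{prop:stage} and~\ref{prop:avg}, volunteering and overflow each have probability at most $1/u$. When a sweep begins, its members have not been tested in this round. It therefore has a second survivor with probability at most $m/L\le1/u$.

It remains to bound the probability that no suitable set $B$ exists. Consider a sweep of $G$. For $A\subseteq G$, let $U(A)$ be the union of all $B\subseteq G$ with $y(B)=y(A)$. Then $A\subseteq U(A)$, and $U$ takes at most $2^w$ values. So at most $2^w2^{|G|-s}$ sets $A$ have $|G\setminus U(A)|\ge s$. For a uniformly random $A\subseteq G$, this gives
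\[
\E\,|G\setminus U(A)|\le\sum_{s\ge1}\min\{1,2^{w-s}\}=w+1.
\]
If $p$ is the only survivor, the sweep exposes it with probability
\[
\varphi(p)=\Pr[p\notin U(A)\mid p\notin A]=2\Pr[p\notin U(A)].
\]
Hence $\sum_{p\in G}\varphi(p)\le2(w+1)$. The number $\varphi(p)$ is determined before $p$ is tested, and round $i$ of $\R$ has at most $n_i/u$ sweeps in expectation. By Proposition~\ref{prop:avg}, this case contributes at most $2(w+1)/u$.
\end{proof}

Let $\delta$ be the probability that $q$ is discovered in $\R_q$.

\begin{lemma}\label{lem:finder}
The probability that $q$, while hidden, discovers another process in $\R_q$ is at most $\delta$.
\end{lemma}
\begin{proof}
A hidden process can discover another only in its turn, before it is tested in that round. Different discoverers discover different processes. By Proposition~\ref{prop:avg}, the probability for round $i$ is at most $1/n_i$ times the expected number of processes discovered in round $i$ of $\R$.

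If $p$ is discovered in round $i$ of $\R$, its level is at least $i$ and it has passed every test so far. It is then also discovered in round $i$ of $\R_p$. So this expected number is at most $n_i$ times the probability that $q$ is discovered in round $i$ of $\R_q$. Sum over $i$.
\end{proof}

To bound $\delta$, we show that the variable at which the target is left over is hard to guess, even given all of $\R$. Fix the tapes and all choices except the target, and let $\theta_i=u^3/n_i$. We define the following by induction on $i$, for $p\notin P$.
\begin{itemize}
\item Let $Y_i(p)=X$ if, in $\R_p$, process $p$ is left over at $X$ in round $i$, is hidden at the end of that round, has incurred fewer than $r$ RMRs by then, and is not heavy in any earlier round. Otherwise $Y_i(p)$ is undefined.
\item Process $p$ is \emph{heavy} in round $i$ if $Y_i(p)$ is defined and more than $\theta_in$ processes $p'\notin P$ have $Y_i(p')=Y_i(p)$.
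\end{itemize}
Thus, for each $X$, at most $\theta_in$ processes $p$ have $Y_i(p)=X$ without being heavy in round $i$.

\begin{lemma}\label{lem:heavy}
The target is heavy in round $i$ with probability at most $3/u$.
\end{lemma}
\begin{proof}
Let $q'$ be a second independent uniform process. Let $\mathcal C$ be the event that $Y_i(q)$ and $Y_i(q')$ are defined and equal. The probability in the lemma is at most $\Pr[\mathcal C]/\theta_i$.

If $Y_i(p)$ is defined, let $W(p)$ be the set of variables, not local to $p$, that $p$ touches in the first $i$ rounds of $\R_p$. Then $|W(p)|\le r$. For two processes on which $Y_i$ is defined, say that $p$ \emph{hits} $p'$ if $W(p)$ contains a variable that is local to $p'$ or equals $Y_j(p')$ for some $j<i$. Such a $p'$ is not heavy in round $j$. Conditioning on everything but $q'$, we obtain
\[
\Pr[q\text{ hits }q']\le r\Bigl(\frac1n+\sum_{j<i}\theta_j\Bigr)\le\frac{3r\theta_i}{L}.
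\]
The same bound holds with the roles exchanged, and $\Pr[q=q']=1/n\le\theta_i/L$.

Suppose that $\mathcal C$ occurs, that $q\ne q'$, and that neither hits the other. We claim that $q$ and $q'$ are on a list together in one of the first $i$ rounds of $\R_{q,q'}$. Assume not. By Lemma~\ref{lem:omit}, as long as both are hidden, $q$ behaves as in $\R_q$ and $q'$ behaves as in $\R_{q'}$. Consider the first event in these rounds that exposes one of them, say $q$. It is not a discovery of one by the other, since one would then hit the other. Nor does it concern a list that contains both. By facts (a)--(c) in the proof of Lemma~\ref{lem:omit}, the same event exposes $q$ in $\R_q$, which is impossible because $Y_i(q)$ is defined. So both remain hidden and are left over at the same variable in round $i$. They are then on the same list, which proves the claim.

Two processes that share a list in round $j$ do so before either is tested in that round. If $p$ and $p'$ share one in $\R_{p,p'}$, they therefore do so in $\R$ whenever both their levels are at least $j$. The latter event is independent of $\R_{p,p'}$ and has probability $L^{-2j}$. In round $j$ of $\R$, the expected number of ordered pairs that share a list is at most $mn_j$. Hence $q$ and $q'$ are distinct and share a list in round $j$ of $\R_{q,q'}$ with probability at most $mn_jL^{2j}/n^2=m/n_j$. The sum over $j\le i$ is at most $2m/n_i=2\theta_i/u$.

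Altogether, $\Pr[\mathcal C]/\theta_i\le7r/L+2/u\le3/u$.
\end{proof}

\begin{lemma}\label{lem:delta}
Under assumption~\eqref{eq:hyp}, $\delta\le1/10+5r/u$.
\end{lemma}
\begin{proof}
Let $Q_i$ be the set of variables that are touched in $\R$ by a process of level greater than $i$ to which they are not local. A process has at most two passages, and it abandons at most one pending instruction by crashing. Apply~\eqref{eq:hyp} with the choices of the adversary fixed. It shows that a process touches at most $2r/10+1\le r$ non-local variables in expectation. Hence $\E|Q_i|\le rn_{i+1}$.

Suppose that $q$ is discovered through its mark on $X$. We set aside three events: $q$ incurs at least $r$ RMRs in its first passage, $q\in P$, and $q$ is heavy in some round. Their probabilities are at most $1/10$, $1/L$ and $3r/u$. Outside these events, Lemma~\ref{lem:omit} shows that the discoverer $p$ touches $X$ at the same point of $\R$.

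If $X$ is local to $q$, then $X\in Q_0$. At most $|Q_0|$ processes have a local variable in $Q_0$, so this case has probability at most $r/L$.

Otherwise $X=Y_i(q)$ for some $i<r$, and the touch occurs after round $i$. The level of $p$ then exceeds $i$. Also, $X$ is not local to $p$. Indeed, $p$ was unfinished, and hence hidden, when $q$ stopped at $X$, and $q$ did not discover it. Thus $X\in Q_i$. As $q$ is not heavy, this has probability at most $\theta_i\,\E|Q_i|\le u^3r/L\le1/u$ for each $i$.

The total is at most $1/10+(1+r)/L+4r/u\le1/10+5r/u$.
\end{proof}

\begin{theorem}\label{thm:word}
Let $r\ge2$ and $n\ge(40wr)^{5(r+2)}$. Every randomized RME algorithm that uses single-variable instructions on $w$-bit variables has expected passage complexity at least $r/10$ against a strong adaptive adversary. This holds even if each process makes at most one request and fails at most once.
\end{theorem}
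\begin{proof}
Assume~\eqref{eq:hyp}, and consider the end of round $r$ in $\R_q$. There are three cases.

The target may have been exposed. By Lemmas~\ref{lem:sweep} and~\ref{lem:finder}, this has probability at most $(2w+5)r/u+2\delta$.

It may be hidden and in \CS. At most one process is in \CS{} at this point of $\R$, and $\R=\R_p$ when $p$ has level $r+1$. So this case has probability at most $1/n_{r+1}\le1/u$.

Otherwise it has stopped in all $r$ rounds, and it executes these $r$ instructions without failing. By~\eqref{eq:hyp}, this has probability at most $1/10$.

With Lemma~\ref{lem:delta}, we obtain $1\le3/10+(2w+16)r/u\le3/4$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:word}
Against a strong adaptive adversary, the expected passage complexity of a randomized RME algorithm is
\begin{enumerate}[label=(\alph*),nosep]
\item $\Omega(\log n/\log(w\log n))$ if it uses single-variable instructions on $w$-bit variables, and
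\item $\Omega(\log n/\log\log n)$ if it uses read, write, \CAS, \FAS{} and \FAI{} on variables of any size.
\end{enumerate}
If the adversary is limited to $F$ failures, where $4\le F\le n$, both bounds hold with $F$ in place of $n$.
\end{corollary}
\begin{proof}
For (a), take the largest $r$ that Theorem~\ref{thm:word} admits, and use Proposition~\ref{prop:trivial} if there is none.

The word size was used only in Lemma~\ref{lem:sweep}, to bound the number of values $y(B)$ by $2^w$. In case (b), $y(B)$ arises by at most $m$ increments from $y$ or from the value supplied by one of at most $m$ instructions. There are thus at most $(m+1)^2$ such values. If we set $w=r$, then $(m+1)^2\le2^w$ for all large $r$, and the proof applies unchanged.

For the last claim, let only $F$ of the processes participate.
\end{proof}

For $w\ge\log n$, part (a) is matched by the deterministic lock of Katzan and Morrison~\cite{KM}, which incurs $O(1+\log_wn)$ RMRs per passage using \CAS{} and \FAA{} on words of $\Theta(w)$ bits. Part (b) is matched by the deterministic lock of~\cite{JJJ}.

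\section{A Lock That Is Optimal at Every Failure Rate}\label{sec:lock}

\subsection{The main idea}

We begin with the arrangement of Dhoked and Mittal~\cite{DM}: a queue acts as a filter, one process that has passed it takes a fast path, and any others take a slow path. We make two changes. First, a process on the slow path waits for the current occupant of the fast path. As a result, a failure in a lock with $k$ ports diverts at most $k^2$ acquisitions to the slow path, however long its effects last. Second, the slow path of a lock with $k$ ports goes through two locks with $\sqrt k$ ports, as in a van Emde Boas tree. We call the result \RA{} (rate-adaptive lock).

\subsection{Building blocks}

\paragraph{Checkpoints.}
A process keeps its program counter and a constant number of registers in a persistent checkpoint local to it. Other private data, including return addresses, is kept in the records introduced below. To take a checkpoint, the process fills the spare one of two buffers and then switches an index. It does so after every instruction, other than an unsuccessful read in a spin loop. After a failure it resumes from its last checkpoint (compare~\cite{BBFW}). The only effect of failures is then that an instruction may be executed several times, with the last response being used.

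A \FAS{} must not be repeated, so it is guarded by a fresh persistent bit. If the bit is already set, the response is taken to be \Lost. Otherwise the process sets the bit and executes the \FAS. A single checkpoint follows these actions. A failure after the bit is set and before this checkpoint is complete is \emph{unsafe}. A response of \Lost{} implies an unsafe failure, which came after the \FAS{} if the \FAS{} was executed at all.

\paragraph{Signals.}
We use the signal object of~\cite{JJJ}, which consists of a flag and a pointer. \Set{} raises the flag, reads the pointer and, unless it is null, writes true to the variable it points to. \Wait{} stores in the pointer the address of a fresh local variable that is initially false, and then reads the flag. If the flag is not raised, it spins on that variable.

\Wait{} returns only after the flag is raised. If calls to \Wait{} do not overlap, a waiter that misses the flag has stored its address before \Set{} reads the pointer, so it is released. Both operations incur $O(1)$ RMRs and tolerate repeated instructions.

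\subsection{The execution flow}

Let $k_j=2^{2^j}$. An \emph{instance of rank $j$} has $k=k_j$ ports, numbered from zero, and three pointers $\vr{tail}$, $\vr{fast}$ and $\vr{slow}$, all initially $\bot$. If $j>0$, it also contains instances $\vr{low}[0],\dots,\vr{low}[\sqrt k-1]$ and $\vr{top}$ of rank $j-1$.

A \emph{visit} to an instance lasts from a call of \Acq{} to the end of the matching \Rel{} (Figure~\ref{fig:lock}). The visit \emph{holds} the instance between the two calls. We identify a visit with a fresh record, which contains a pointer $\vr{saw}$ and three signals $\vr{ready}$, $\vr{left}$ and $\vr{done}$. Visits on the same port must not overlap. A visit is \emph{fast} or \emph{slow} according to the test in line~4.

\begin{figure}[t]
\hrule\medskip
\begin{tabbing}
99\quad\=\quad\=\quad\=\kill
$\Acq(x)$, on port $x$ of an instance of rank $j$ with $k$ ports\\
1\>$a\gets$ new record\\
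2\>\textbf{if} $j>0$ \{ $b\gets\FAS(\vr{tail},a)$; \textbf{if} $b\notin\{\bot,\Lost\}$ \{ $\Wait(b.\vr{done})$ \} \}\\
3\>\textbf{if} $j>0$ or $x=0$ \{ $\CAS(\vr{fast},\bot,a)$ \}\\
4\>\textbf{if} $\vr{fast}=a$\\
5\>\>$b\gets\vr{slow}$\\
6\>\>\textbf{if} $b\ne\bot$ \{ $\Wait(b.\vr{ready})$; \textbf{if} $b.\vr{saw}\ne a$ \{ $\Wait(b.\vr{left})$ \} \}\\
7\>\textbf{else}\\
8\>\>\textbf{if} $j>0$ \{ $g\gets\lfloor x/\sqrt k\rfloor$; $\vr{low}[g].\Acq(x\bmod\sqrt k)$; $\vr{top}.\Acq(g)$ \}\\
9\>\>$\vr{slow}\gets a$\\
10\>\>$b\gets\vr{fast}$; $a.\vr{saw}\gets b$; $\Set(a.\vr{ready})$\\
11\>\>\textbf{if} $b\ne\bot$ \{ $\Wait(b.\vr{left})$ \}\\[1ex]
$\Rel()$, for the visit $a$\\
12\>\textbf{if} $a$ is fast \{ $\CAS(\vr{fast},a,\bot)$ \}\\
13\>$\Set(a.\vr{left})$\\
14\>\textbf{if} $a$ is slow and $j>0$ \{ $\vr{top}.\Rel()$; $\vr{low}[g].\Rel()$ \}\\
15\>$\Set(a.\vr{done})$
\end{tabbing}
\hrule
\caption{Pseudocode for one instance of \RA. Checkpoints are not shown.}
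\label{fig:lock}
\end{figure}

\RA{} is an instance of the least rank $d$ with $k_d\ge n$, in which every process has its own port. Note that $2^d\le2\log n$. \Recover{} is empty. \Enter{} restores the checkpoint and completes an interrupted \Rel{} of this instance, if there is one. It then returns if the process holds the instance, and otherwise starts or resumes \Acq. \Exit{} takes a checkpoint at the start of \Rel{} and executes it.

\subsection{Correctness proof}

\begin{lemma}\label{lem:me}
If visits on the same port of an instance do not overlap, then at most one visit holds it at a time. Moreover, calls to \Wait{} on the same signal do not overlap.
\end{lemma}
\begin{proof}
We use induction on the rank. Each port of $\vr{low}[g]$ corresponds to one port of the instance. Port $g$ of $\vr{top}$ is used only while holding $\vr{low}[g]$. So the hypothesis applies to all inner instances. At most one slow visit is therefore between lines~9 and~13: it holds $\vr{top}$ if $j>0$, and it uses port~1 if $j=0$.

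The pointer $\vr{fast}$ equals $a$ from the successful \CAS{} of $a$ until $a$ executes line~12, and never again. So at most one fast visit is between these points. It also follows that repeating lines~3, 9 or~12 does no harm. A signal $\vr{done}$ is awaited only by the visit whose \FAS{} returned its record. Any other signal is awaited only by the unique fast visit, or only by the unique slow visit, just described.

Suppose that a fast visit $a$ and a slow visit $b$ both hold the instance. If the read of $b$ in line~10 followed the successful \CAS{} of $a$, then $b$ waited for $a.\vr{left}$. Otherwise $b.\vr{saw}\ne a$, and $b$ executed line~9 before $a$ executed line~5. Then $a$ waited for $b.\vr{left}$. Neither signal has been set, a contradiction.
\end{proof}

\begin{lemma}\label{lem:live}
Assume that every visit in progress keeps taking steps and suffers finitely many failures. If every holder of an instance eventually calls \Rel, then every visit to it completes.
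\end{lemma}
\begin{proof}
We again use induction on the rank. \Rel{} never waits, and a visit that executes line~9 sets its signal $\vr{ready}$ without waiting.

Suppose that a fast visit $a$ waits for $b.\vr{left}$, so that $b.\vr{saw}\ne a$. Then $b.\vr{saw}$ is $\bot$ or an earlier fast visit, which has executed line~12 and will execute line~13. So $b$ gets to hold the instance and later sets $b.\vr{left}$. Thus all fast visits complete.

A slow visit past line~8 waits only for a fast visit, so it completes too. Hence every holder of $\vr{top}$ releases it, and by induction every visit to $\vr{top}$ completes. The same then follows for each $\vr{low}[g]$. So every visit that passes line~2 completes. By induction on the order of the \FAS{} instructions, every visit passes line~2.
\end{proof}

\begin{theorem}
\RA{} satisfies the ME, DF, SF, BCSR, BE and BR properties.
\end{theorem}
\begin{proof}
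A process in \CS{} holds the outermost instance, so Lemma~\ref{lem:me} gives ME. Lemma~\ref{lem:live} gives SF and DF. A process that fails in \CS{} still holds that instance, so its next \Enter{} returns at once. \Exit{} does not wait, and \Recover{} is empty.
\end{proof}

\subsection{Complexity analysis}

Fix an instance of positive rank with $k$ ports. A visit is \emph{inside} if it has completed line~2 and not begun line~15. It is \emph{tainted} if an unsafe failure occurs at this instance while the visit is in progress. Each unsafe failure taints at most $k$ visits. The next lemma is a version of the safety property of the filter in~\cite{DM}.

\begin{lemma}\label{lem:taint}
If two visits are inside at the same time, at least one of them is tainted.
\end{lemma}
\begin{proof}
Suppose that neither is. Then neither received \Lost, so both executed their \FAS. Let $a_0,\dots,a_s$ be the visits from the earlier one to the later one, in the order of their \FAS{} instructions.

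If $a_t$ has completed line~2 without receiving \Lost, where $t\ge1$, then $a_{t-1}$ has begun line~15. This applies to $a_s$, whereas $a_0$ has not begun line~15. Going backwards, we find some $a_t$ with $t\ge1$ that has received \Lost. Its unsafe failure came after its \FAS, and so after that of $a_0$. Hence $a_0$ is tainted.
\end{proof}

\begin{lemma}\label{lem:slow}
If $f$ unsafe failures occur at the instance, then it has at most $k^2f$ slow visits.
\end{lemma}
\begin{proof}
The \CAS{} of a slow visit $b$ in line~3 finds $\vr{fast}$ equal to some other visit $a$. Say that $a$ \emph{diverts} $b$. Both are inside at that moment, so one of them is tainted. By lines~10--13, $b$ cannot complete \Acq{} while $\vr{fast}=a$. Thus $a$ and all visits that it diverts are in progress together, and $a$ diverts at most $k-1$ visits. There are at most $kf$ tainted visits, and every slow visit is tainted or is diverted by a tainted one.
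\end{proof}

\begin{theorem}\label{thm:upper}
For every $\rho\in(0,1]$, every finite history of \RA{} with $F\le\rho N$ has $K=O(N\,\Phi(n,\rho))$. Every passage incurs $O(\log n)$ RMRs.
\end{theorem}
\begin{proof}
Apart from its recursive calls, a visit incurs $O(1)$ RMRs. Each failure adds $O(1)$ more. An outermost visit gives rise to fewer than $2^{d+1}$ visits, and a passage takes part in at most two outermost visits. This proves the second claim.

Let $V_j$ and $F_j$ be the numbers of visits and of unsafe failures at instances of rank $j$. A passage starts at most one outermost visit, so $V_j\le2^{d-j}N$. By Lemma~\ref{lem:slow}, also $V_j\le2k_{j+1}^2F_{j+1}$ for $j<d$. Take any $i\in\{0,\dots,d\}$. Using the first bound for $j\ge i$ and the second for $j<i$, we get
\begin{equation}\label{eq:upper}
K=O\bigl(2^{d-i}N+k_i^2F\bigr).
\end{equation}

Let $\lambda=(\log n)/\rho$, so that $\Phi(n,\rho)=1+\log n/\log\lambda$. If $\lambda<16$, then $n$ is bounded and $i=0$ suffices. Otherwise take the largest $i\le d$ with $k_i\le\lambda^{1/4}$. Either $i=d$, or $2^{i+1}>(\log\lambda)/4$ and $2^{d-i}\le16\log n/\log\lambda$. This bounds the first term of~\eqref{eq:upper}.

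The second term is at most $\sqrt\lambda\,\rho N=N\sqrt{\rho\log n}$. If $\rho\le1/\log n$, this is at most $N$. Otherwise $\lambda\le\log^2n$, and $\sqrt{\log n}=O(\log n/\log\lambda)$.
\end{proof}

Corollary~\ref{cor:rate} and Theorem~\ref{thm:upper} together give the following.

\begin{theorem}\label{thm:tight}
With read, write, \CAS{} and \FAS{} instructions and no bound on memory, the optimal amortized complexity of RME at failure rate $\rho\in(0,1]$ is $\Theta(\Phi(n,\rho))$ in the CC and DSM models. This holds for deterministic algorithms, and for randomized algorithms against a strong adaptive adversary.
\end{theorem}

\section{Related Work}\label{sec:related}

Golab and Ramaraju~\cite{GR} defined the RME problem and gave a solution with $O(\log n)$ RMRs, as well as locks that are fast in the absence of failures. Golab and Hendler~\cite{GH} introduced trees of recoverable queue locks to obtain sub-logarithmic cost in the CC model. Jayanti, Jayanti and Joshi~\cite{JJJ} identified races in that algorithm and achieved $O(\log n/\log\log n)$ RMRs in both models. Their $k$-port lock charges $O(k)$ RMRs for each failure, so a tree of such locks can be tuned to one failure rate that is known in advance. \RA{} needs no such tuning.

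Katzan and Morrison~\cite{KM} used \FAA{} to obtain a cost that depends on the word size. Chan and Woelfel~\cite{CW20} obtained constant amortized cost with \FAI{} and \CAS. Corollary~\ref{cor:rate} shows that \FAS{} cannot replace \FAI{} in their result, even with randomization. Dhoked and Mittal~\cite{DM} introduced weakly recoverable filters and unsafe failures, both of which we use. Their bound concerns individual requests, and it is incomparable with Theorem~\ref{thm:upper}. If all processes always fail together, constant worst-case cost is possible~\cite{JJJ23}, so our lower bounds need individual failures.

Keeping processes unaware of one another, and rolling forward those that become visible, goes back to lower bounds for ordinary locks such as that of Anderson and Kim~\cite{AK}. Giakkoupis and Woelfel~\cite{GW} used a randomized adversary to prove an $\Omega(\log n/\log\log n)$ bound for randomized locks built from reads, writes and \CAS. No such bound can hold with \FAS{} in the absence of failures.

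Chan and Woelfel~\cite{CW21} showed how to hide a step behind steps of processes that then crash. Chan, Giakkoupis and Woelfel~\cite{CGW} extended this to arbitrary $w$-bit instructions, by finding sets of steps with and without the hidden process that leave the same value. Our sweeps build on these two ideas. The new ingredients are the chains ordered by the time at which their members resume, the random volunteers that make Lemma~\ref{lem:omit} hold, and the bounds on discoveries derived from that lemma.

\section{Conclusions and Future Work}\label{sec:concl}

We have determined the amortized RMR complexity of RME with \CAS{} and \FAS{} at every failure rate. We have also shown that, against a strong adaptive adversary, randomization improves neither this complexity nor the known bounds on the cost of a single passage.

Our adversaries use the pending instruction of each process, so our lower bounds do not apply to oblivious adversaries. On the algorithmic side, it remains to combine optimality at every failure rate with bounded memory, perhaps through the reclamation scheme of~\cite{DM}.

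\end{document}
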